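# The Instance Complexity of Opaque Top-k Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opaque top-$k$ query ranks a dataset by an expensive black-box function. Existing methods sample from a hierarchical index that is built before the function is known. Their analysis, however, replaces the tree by a flat set of i.i.d. arms and gives no bound on Precision@K. We determine how many calls the tree can save, with no assumption on the scores. First, for an arbitrary index, we give a formula for the time needed to reach an element in terms of the rank histograms of its ancestors. One parameter-free algorithm attains this time for all elements at once, and no algorithm can guarantee less from those histograms, both up to polylogarithmic factors. Second, on a complete binary index, we compete with an algorithm that is told the shape of the answer set in advance. An anytime algorithm matches its whole Precision@K curve, to any fixed accuracy, with slowdown $O(\sqrt{\log k})$. We prove that slowdown $\Omega(\sqrt{\log k})$ is necessary.

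## 1 Introduction

When a query is ordered by the output of a machine learning model, model calls dominate its cost. The model may change between queries, so the scores cannot be indexed. He et al. [13] instead organize the data as a tree, using cheap features, and sample adaptively from the promising subtrees. Chang and Nargesian [6] extended this approach from filters to top-$k$ queries.

### 1.1 What Is an Index Worth?

Chang and Nargesian ask for an anytime algorithm whose quality over time is close to optimal. They analyze a bandit with a flat collection of i.i.d. arms on a finite score domain. For the sum of the top $k$ scores (STK), they state a guarantee of about $(1-1/e)\mathrm{OPT}-\tilde O(T^{2/3})$ after $T$ calls. The tree plays no role in this bound. Neither does Precision@K, the fraction of the true answer that has been found.

**Example 1.1.** An engineer wants the $k=1000$ most suspicious of $n=10^6$ product photos, according to a new defect detector. If the answers fill one subtree, about $n/k+k$ calls suffice. If they are scattered at random, the index is useless. Real queries lie between these cases: the answers form clumps of many sizes, and photos with middling scores may or may not point toward them. The engineer does not know which case applies.

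We ask how many calls such a query requires, and whether a single algorithm can achieve that number on every query.

### 1.2 Solution Sketch

We compare with algorithms designed for the query at hand, in the spirit of instance optimality [1, 8, 12]. Our contributions are as follows.

1. **The cost of each element, on any index.** We define the *decoy number* $\chi(x)$ from the rank histograms on the path to $x$. An algorithm that is not even given $k$ scores every $x$ within $O(\chi(x)\log^4 n\log\log n)$ expected calls (Theorem 4.2). Every algorithm needs $\Omega(\chi(x)/\log^2 n)$ calls on some input whose histograms are as favorable, up to a factor of two in rank (Theorem 4.3).
2. **The optimal Precision@K curve.** On a complete binary index, consider a competitor that knows the answer set up to swaps of sibling subtrees. Our second algorithm comes within $\varepsilon$ of its precision, at every time, with slowdown $O(\varepsilon^{-1}\log(1/\varepsilon)\sqrt{\log 2k})$ (Theorem 4.8). The slowdown does not depend on $n$.
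3. **A matching lower bound.** For $\varepsilon=1/32$, every algorithm has slowdown $\Omega(\sqrt{\log k})$, even on 0/1 scores (Theorem 4.9).

Section 2 defines the model and benchmarks, §3 gives the algorithms, and §4 contains the proofs. Earlier work is covered in §5, followed by a discussion in §6 and a conclusion in §7.

## 2 Problem Definition

| Notation | Definition |
|---|---|
| $D,\ n,\ d$ | The dataset, its size $n\ge2$, and $d=\lceil\log_2n\rceil$ |
| $\mathrm{Top}_K$ | The $K$ best elements, or all of $D$ if $K\ge n$ |
| $\mathrm{time}(x)$ | Number of calls made up to and including the call on $x$ |
| $\delta(y,z)$ | Size of the smallest node containing $y$ and $z$ |
| $B_h(x)$ | Largest node that contains $x$ and has at most $2^h$ elements |
| $P,\ P_v$ | The answer set $\mathrm{Top}_k$, and the number of answers in node $v$ |

*Table 1: Notation.*

### 2.1 Concrete Problem

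An *index* is a rooted tree whose leaves are the elements of $D$. It may have any arity and need not be balanced. A leaf cluster of [6] is a node whose children are elements. We identify each node with the set of elements below it.

The scoring function $f:D\to[0,\infty)$ is fixed and arbitrary. Ties are broken by a public order, so each element has a distinct rank, with rank 1 the best. An algorithm sees the index and adaptively calls $f$. Scores are cached. Its solution $S_t$ consists of the best $k$ elements scored in the first $t$ calls, or all of them if there are fewer. Its precision is
$$\mathrm{Prec}_t=\frac{|S_t\cap P|}{k}=\frac1k\,|\{x\in P:\mathrm{time}(x)\le t\}|.$$
Bounds on $\mathbb E\,\mathrm{time}(x)$ therefore control precision. They also control STK, since Markov's inequality gives
$$\mathbb E\,\mathrm{STK}(S_t)\ge\sum_{x\in P}f(x)\bigl(1-\mathbb E\,\mathrm{time}(x)/t\bigr).$$

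We use two facts about $\delta$:
$$\delta(y,z)\le\max\{\delta(y,x),\delta(x,z)\},\qquad \sum_z\frac1{\delta(y,z)}\le1+\ln n.\tag{1}$$
The second holds because the $j$-th closest element to $y$ has $\delta\ge j$.

### 2.2 Histogram Benchmark

The *profile* of $x$ is the table
$$p_x(h,K)=|B_h(x)\cap\mathrm{Top}_K|,\qquad 0\le h\le d,\quad K\ge1.$$
It lists the cumulative rank histograms of the ancestors of $x$.

**Definition 2.1.** Let $x'$ be an element of another input, with its own index and scores and at most $2^d$ elements. It *dominates* $x$ if $p_{x'}(h,2K)\ge p_x(h,K)$ for all $h,K$. Define
$$\mathrm{Opt}(x)=\inf_{\text{algorithms}}\ \sup_{x'\text{ dominating }x}\mathbb E\,\mathrm{time}(x').$$

The algorithm in this definition may be tailored to the profile of $x$. The following quantity will characterize $\mathrm{Opt}(x)$.

**Definition 2.2 (Decoy number).** A *decoy sequence* is a sequence $m_0,\dots,m_d$ with $m_d=1$ and $m_{h-1}\in\{m_h,2m_h\}$. It *hides $x$ at level $T>0$* if $m_0\ge T$ and
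$$p_x(h,K)\le\max\Bigl\{\frac K{m_h},\ \frac{m_h2^h}T\Bigr\}\qquad\text{for all }h,K.\tag{2}$$
The *decoy number* $\chi(x)$ is the largest level at which some decoy sequence hides $x$.

Think of $m_h$ nodes of size $2^h$ that resemble $B_h(x)$. The top-$K$ elements near $x$ fail to reveal the right node in two cases. Either every look-alike can be given as many, or they are too sparse to be hit by $T$ calls spread over the look-alikes. These are the two terms of (2). The all-ones sequence shows $\chi(x)\ge1$, and $m_0\le 2^d$ gives $\chi(x)\le2^d$.

### 2.3 Answer-Shape Benchmark

Here the index is a complete binary tree with $n=2^d$ leaves.

**Definition 2.3.** Let $g$ be a uniformly random automorphism of the tree. Then $\mathrm{Opt}_P(t)$ is the largest expected $\mathrm{Prec}_t$ of any algorithm on the scoring function $\mathbf 1_{gP}$.

This competitor knows the number of answers below every node, but not which sibling is which. Each call also tells it whether the element is an answer. Any precision guarantee that holds for all scoring functions whose answer set is isomorphic to $P$ is at most $\mathrm{Opt}_P(t)$.

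The relevant cost of an answer $x\in P$ will be
$$\tau(x)=k\sum_{v\ni x}\frac{|v|}{P_v^2}.\tag{3}$$
The leaf and root terms show that $\tau(x)\ge\max\{k,n/k\}$.

## 3 Algorithms

Both algorithms use scores only through comparisons. They run in epochs with doubling budgets and fresh randomness. Only the cache and the running solution are kept between epochs.

### 3.1 General Variant

**Two reciprocal rules.** Ideally, an element of rank $j$ would receive weight $1/j$. A node with $p$ of the top $K$ elements would then have weight at least $p/K$, for every $K$ at once. We estimate these weights by importance sampling. Each element then directs samples to its neighbors in inverse proportion to $\delta$.

> **Algorithm 1.** Let $R=\lceil24\ln 2d\rceil$. For $T=1,2,4,\dots$, run the following *epoch*.
>
> Set $w(y)=1/n$ for all $y$. Then perform $d^2+1$ *stages*, each as follows.
>
> 1. For each $z$, set $r(z)=\min\{1,\ T\sum_y w(y)/\delta(y,z)\}$.
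> 2. Reset $w(y)=1/n$ for all $y$.
> 3. Perform $R$ independent *passes*. In each pass:
>    - Sample each $z$ independently with probability $r(z)$. Score each sampled $z$ and give it *mass* $1/r(z)$.
>    - For each sampled $z$, let $\hat K(z)$ be the total mass of the elements sampled in this pass that rank at least as high as $z$. Add $1/(R\,r(z)\hat K(z))$ to $w(z)$.

### 3.2 Sharp Variant

The second algorithm is given $k$ and runs on a complete binary index.

**Square-root sampling.** Suppose we will pay $\lambda$ calls per answer. Discovering a node $v$ costs about $|v|/P_v$ calls, which is worthwhile when $|v|/P_v\le\lambda P_v$. A sample of size $\sqrt{\lambda|v|}$ detects such nodes.

**Random abandonment.** A long path of barely worthwhile nodes is too expensive. We therefore abandon a node with probability about the inverse square of its number of hits.

> **Algorithm 2.** Let $\lambda_0=\max\{1,n/k^2\}$. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, run the following *epoch*.
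>
> 1. Sample and score each element independently with probability $1/(8k)$. Call an element *marked* if it ranks at least as high as the best sampled element. If the sample is empty, all elements are marked.
> 2. Call Visit(root).
>
> **Visit($v$).** If $|v|\le\lambda$, score all of $v$ and return. Otherwise, draw a Poisson number of uniform elements of $v$, with mean $\sqrt{\lambda|v|}$ and with replacement, and score them. Let $N$ be the number of marked draws. With probability $2/((N+1)(N+2))$, abandon $v$. Otherwise, visit both children.

## 4 Analysis

We first show that $\chi$ characterizes the histogram benchmark (§4.1). We then bound the slowdown of Algorithm 2 (§4.2) and show that the bound is tight (§4.3). In the upper bounds we charge for repeated calls too, so that the epochs are independent.

**Lemma 4.1.** Suppose epoch $j=0,1,\dots$ has expected cost at most $c2^j$, and each epoch $j\ge j_0\ge 0$ scores $x$ with probability at least $3/4$. Then $\mathbb E\,\mathrm{time}(x)\le3c2^{j_0}$.

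*Proof.* By independence, the expectation is at most $\sum_{j<j_0}c2^j+\sum_{j\ge j_0}c2^j4^{-(j-j_0)}$. ∎

### 4.1 Decoy Number Analysis

**Theorem 4.2.** For every index, scoring function and element $x$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{time}(x)=O\bigl(\chi(x)\,d^4\log2d\bigr).$$

Intuitively, each stage rules out some decoys. Progress stops only at a sequence that satisfies (2). When the budget is well above $\chi(x)$, such a sequence leaves so few decoys that $x$ is sampled.

*Proof.* Write $p=p_x$ and $U=2\chi(x)$.

**Cost of an epoch.** List the elements sampled in a pass from best to worst, with cumulative masses $1\le\hat K_1<\hat K_2<\cdots$ and $\hat K_0=0$. Then
$$\sum_i\frac{\hat K_i-\hat K_{i-1}}{\hat K_i}\le1+\ln(1+\text{total mass}).$$
The total mass has mean $n$. By Jensen's inequality, $\mathbb E\sum_yw(y)=O(d)$ at the start of every stage. By (1), a pass costs $O(Td^2)$ in expectation, so an epoch costs $O(Td^4\log2d)$. By Lemma 4.1, it remains to show that an epoch with $T\ge1024U$ scores $x$ with probability at least $3/4$.

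**A deterministic iteration.** Given a decoy sequence $m$, call a pair $(h,K)$ *visible* if $p(h,K)>m_h2^h/U$. Let $F(m)$ be the pointwise largest decoy sequence $m'$ such that
$$m'_h\le K/p(h,K)\quad\text{for every visible }(h,K).\tag{4}$$
It exists because the all-ones sequence qualifies and the pointwise maximum of two decoy sequences is a decoy sequence. Decreasing $m$ makes more pairs visible, so $F$ is monotone.

Start from the largest decoy sequence, $m^0_h=2^{d-h}$, and let $m^{j+1}=F(m^j)$. These sequences decrease. Until a fixed point is reached, each step lowers $\sum_h\log_2m_h$ by at least one. This sum starts at $d(d+1)/2\le d^2$, so $m^*=m^{d^2}$ is a fixed point. A fixed point satisfies (2) at level $U$. Since $U>\chi(x)$, we conclude that
$$m^*_0<U.\tag{5}$$

**The weights track the iteration.** For weights $w$ at the start of a stage, let
$$W_h=\sum_yw(y)\min\{1,2^h/\delta(x,y)\}.$$
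Then $W_h\le W_{h+1}\le2W_h$ and $W_d\ge1$. By (1),
$$r(z)\ge\min\{1,TW_h/2^h\}\qquad\text{for all }z\in B_h(x).\tag{6}$$
Say that $w$ *supports* $m$ if $W_h\ge1/(64m_h)$ for all $h$. The initial weights support $m^0$, since $W_h\ge2^{h-d}$. We claim that if $w$ supports $m$, then the next weights support $F(m)$, except with probability $(d+1)e^{-R/8}$.

Fix $h$ for which some pair is visible. Choose a visible $(h,K)$ that maximizes $p(h,K)/K$, and write $a=p(h,K)$. By (6) and visibility, every $z\in B_h(x)$ has
$$r(z)\ge\min\{1,T/(64Ua)\}\ge\min\{1,16/a\}.$$
In one pass, let $X$ be the sampled mass of $B_h(x)\cap\mathrm{Top}_K$, and let $Y$ be the sampled mass of $\mathrm{Top}_K$. Then $\mathbb EX=a$, $\operatorname{Var}X\le a^2/16$ and $\mathbb EY=K$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $X\ge a/2$ and $Y\le4K$.

Every sampled $z\in\mathrm{Top}_K$ has $\hat K(z)\le Y$. Such a pass therefore adds weight at least $X/(RY)\ge a/(8RK)$ to $B_h(x)$. By Hoeffding's inequality, at least $R/4$ passes do so, except with probability $e^{-R/8}$. The new value of $W_h$ then satisfies
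$$W'_h\ge a/(32K).$$

Suppose this holds for every $h$ with a visible pair, and put
$$m'_h=\max\bigl\{1,\,2^{\lfloor\log_2(1/(32W'_h))\rfloor}\bigr\}.$$
The inequalities $W'_h\le W'_{h+1}\le2W'_h$ and $W'_d\ge1$ make $m'$ a decoy sequence. It satisfies (4), so $m'\le F(m)$. Hence $W'_h\ge1/(64m'_h)\ge1/(64F(m)_h)$, which proves the claim.

**The last stage.** We have $d^2(d+1)e^{-R/8}\le1/4$. So with probability at least $3/4$, the weights entering the last stage support $m^*$. Then (5) and (6) give $r(x)=1$. ∎

**Theorem 4.3.** For every index, scoring function and element $x$,
$$\mathrm{Opt}(x)\ge\frac{\chi(x)}{8d(d+1)}.$$

We build the decoys of Definition 2.2 explicitly. A fixed background supplies the common part of the profile, and a few randomly planted elements supply the rest.

*Proof.* Let $m$ hide $x$ at level $T=\chi(x)$. Let $A$ be the power of two with $d\le A<2d$, and set $c_h=\max\{1,m_h/A\}$. This is also a decoy sequence.

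Use the complete binary tree of height $d$. Call its root a *candidate*. Both children of a height-$h$ candidate are candidates if $c_{h-1}=2c_h$. Otherwise only the left child is. There are then $c_h$ candidates of height $h$. Let $h^*$ be the least height with $c_{h^*}=1$. For $h\ge h^*$, the only candidate consists of the leftmost $2^h$ leaves.

**The background.** For each $h<h^*$, give the $a$-th leaf of every height-$h$ candidate the deadline $am_h$. A leaf keeps its smallest deadline, or $\infty$ if it has none. The number of leaves with deadline at most $K$ is at most
$$\sum_{h<h^*}c_hK/m_h\le dK/A\le K.$$
Number the leftmost $2^{h^*}$ leaves in order of deadline, and then the other leaves from left to right. Call this numbering $\rho$. No leaf's number exceeds its deadline. Consequently, for all $h$ and $K$,
$$\text{every height-}h\text{ candidate has at least }\min\{2^h,\lfloor K/m_h\rfloor\}\text{ leaves with }\rho\le K.\tag{7}$$
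For $h\ge h^*$ this holds because the candidate carries the numbers $1,\dots,2^h$.

**The planted elements.** Let $Z_h$ consist of the best $\lfloor m_h2^h/T\rfloor$ elements of $B_h(x)$, or all of $B_h(x)$ if it is smaller. Since $m_0\ge T$, we have $Z_0=\{x\}$.

Choose a uniformly random candidate leaf $x'$. For $h=0,\dots,d$ in order, place the elements of $Z_h$ that have not yet been placed on uniformly random distinct unoccupied leaves of $B_h(x')$. There is room, because $Z_0\cup\dots\cup Z_h\subseteq B_h(x)$. At the start of step $h$, at least half of $B_h(x')$ is unoccupied. Hence any fixed leaf becomes occupied with probability at most
$$\sum_{h=0}^d\frac1{c_h}\cdot\frac{m_h2^h/T}{2^{h-1}}\le\frac{4d(d+1)}T=:\gamma.$$
Set $\rho'(z)=\min\{\rho(z),\operatorname{rank}(y)\}$ if $y$ occupies $z$, and $\rho'(z)=\rho(z)$ otherwise. The new scoring function is $1/\rho'$.

**Domination.** At most $2K$ leaves have $\rho'\le K$, so all of them have rank at most $2K$ in the new input. It suffices to find $p_x(h,K)$ such leaves in $B_h(x')$. If $p_x(h,K)\le K/m_h$, then (7) provides them. Otherwise (2) gives $B_h(x)\cap\mathrm{Top}_K\subseteq Z_h$, and the planted elements provide them. So $x'$ always dominates $x$.

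**Hardness.** Fix the coins of any algorithm. Until it scores an occupied leaf, it behaves as it does on the fixed function $1/\rho$. The leaf $x'$ is occupied, so a union bound gives $\Pr[\mathrm{time}(x')\le t]\le\gamma t$. Integrating gives $\mathbb E\,\mathrm{time}(x')\ge1/(2\gamma)$ on average over the construction, and hence for some outcome of it. ∎

**Corollary 4.4.** Algorithm 1 satisfies $\mathbb E\,\mathrm{time}(x)=O(d^6\log2d)\cdot\mathrm{Opt}(x)$ for all $x$ simultaneously. Moreover, $\mathrm{Opt}(x)$ equals $\chi(x)$ up to factors polylogarithmic in $n$.

*Proof.* Only the upper bound on $\mathrm{Opt}(x)$ remains. Let $x'$ dominate $x$. Its input has between $n$ and $2^d$ elements, so it has the same $d$. Suppose $m$ hides $x'$ at level $T$. Then $\max\{1,m_h/2\}$ hides $x$ at level $T/2$: use $p_x(h,K)\le K$ where this sequence equals 1, and domination elsewhere. So $\chi(x')\le2\chi(x)$, and Theorem 4.2 applies to $x'$. ∎

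The decoy number is easy to bound in specific cases.

**Proposition 4.5.**

(a) If a node $v\ni x$ contains $a\ge1$ elements of $\mathrm{Top}_K$, then $\chi(x)\le2\max\{n,K|v|\}/a$.

(b) For any $K_0,\dots,K_d$ with $p_h:=p_x(h,K_h)\ge1$,
$$\chi(x)\le\max\Bigl\{K_0,\ \max_{h\ge1}\frac{K_h2^h}{p_hp_{h-1}}\Bigr\}.$$

*Proof.* Let $m$ hide $x$ at level $T$. Note that $m_h2^h$ is nondecreasing in $h$, and lies between $T$ and $2^d$.

For (a), apply (2) at $h=\lceil\log_2|v|\rceil$. Either $T\le m_h2^h\le K2^h/a$, or $T\le2^d/a$.

For (b), take the least $h$ with $p_h\le K_h/m_h$. The value $h=d$ qualifies. If $h=0$, then $T\le m_0\le K_0$. Otherwise (2) gives $Tp_{h-1}\le m_{h-1}2^{h-1}\le m_h2^h\le K_h2^h/p_h$. ∎

For example, suppose the scores rise toward $x$, in the sense that $p_x(h,a2^h)\ge2^h/a$ for some integer $a$ and all $h$. Then (b) gives $\chi(x)\le2a^3$. For constant $a$, Algorithm 1 finds $x$ in polylogarithmically many expected calls.

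### 4.2 Precision Analysis

The index is now a complete binary tree. Write $\ell=\sqrt{\log_22k}$.

**Lemma 4.6.** There is an absolute constant $C$ such that Algorithm 2 satisfies $\mathbb E\,\mathrm{time}(x)\le C\ell\,\tau(x)$ for every $x\in P$.

*Proof.* Fix an epoch. The marked set is $M=\mathrm{Top}_K$, where $K$ is distributed as the minimum of $n$ and a geometric variable of mean $8k$. Thus $\Pr[K<k]\le1/8$ and $\mathbb EK^2\le128k^2$. Since $\sqrt{\log_22K}\le\ell(1+K/k)$, we get
$$\mathbb E\bigl[K\sqrt{\log_22K}\bigr]=O(k\ell).\tag{8}$$

Condition on $M$, and let $M_v=|M\cap v|$. At a visited node with $|v|>\lambda$, the count $N$ is Poisson with mean $\mu_v=M_v\sqrt{\lambda/|v|}$. The probability of abandoning $v$ is
$$\kappa_v=\mathbb E\frac2{(N+1)(N+2)}=2\int_0^1u\,\mathbb E(1-u)^N\,du=2\int_0^1ue^{-\mu_vu}\,du.$$
This gives
$$\frac2{(\mu_v+2)^2}\le\kappa_v\le\frac2{\mu_v^2},\qquad1-\kappa_v\le\mu_v.\tag{9}$$
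The first inequality is Jensen's, using $\mathbb E(N+1)(N+2)=\mu_v^2+4\mu_v+2$. The other two follow from the integral.

**Success probability.** The epoch misses $x$ only if an ancestor is abandoned. If $K\ge k$, then $M_v\ge P_v$, so by (9) this has probability at most $2\tau(x)/(\lambda k)$. Hence an epoch with $\lambda k\ge16\tau(x)$ succeeds with probability at least $3/4$.

**Cost.** Let $q_v$ be the probability that $v$ is visited. A visit costs at most $\sqrt{\lambda|v|}$ in expectation, excluding recursive visits. Charge each visit other than the root's to the parent. A node with $M_v=0$ is charged nothing. For other nodes, $\sqrt{\lambda|v|}=\lambda M_v/\mu_v$. So the expected cost of all visits is at most
$$\sqrt{\lambda n}+\sqrt2\,\lambda\sum_{y\in M}\ \sum_{v\ni y,\ |v|>\lambda}\frac{q_v(1-\kappa_v)}{\mu_v}.\tag{10}$$

Fix $y\in M$. At most one ancestor of $y$ is abandoned, so $\sum q_v\kappa_v\le1$ over the nodes of the inner sum. If $\mu_v\le1$, then (9) gives $(1-\kappa_v)/\mu_v\le1\le5\kappa_v$. These nodes contribute at most 5.

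Group the remaining nodes by $\lfloor\log_2M_v\rfloor$. There are at most $\log_22K$ groups. Let $u$ be the highest node of a group. A member $v$ that is $j$ levels below $u$ has $q_v\le q_u$ and $\mu_v\ge2^{j/2-1}\mu_u$. The group therefore contributes at most
$$\frac{7q_u}{\mu_u}\le\frac{21q_u}{\mu_u+2}\le15\sqrt{q_u\kappa_u}.$$
By Cauchy–Schwarz, all groups together contribute at most $15\sqrt{\log_22K}$.

Since $\lambda\ge n/k^2$, both $\sqrt{\lambda n}$ and the expected cost $n/(8k)$ of step 1 are at most $\lambda k$. By (8) and (10), the epoch costs $O(\lambda k\ell)$ in expectation. Finally, $\lambda_0k\le\tau(x)$, and Lemma 4.1 applies. ∎

Next we show that even an informed competitor cannot often find answers with large $\tau$.

**Lemma 4.7.** Run any algorithm for $t$ calls on $\mathbf 1_{gP}$, with $g$ uniform. Let $\pi(y)$ be the probability that it scores $g(y)$. For every $\alpha\in(0,1)$,
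$$\sum_{x\in P:\ \pi(x)>\alpha}\tau(x)\le\frac{128kt}\alpha.$$

Intuitively, an algorithm searches a node blindly until its first hit there, so it spreads its calls over most of the node.

*Proof.* **One node.** Fix a node $v$, an answer $x\in P\cap v$, and a set $A\subseteq v$ with $|A|\ge|v|/2$. Let $\beta=P_v/|v|$. We claim that
$$\sum_{y\in A}\pi(y)\ge\frac{\pi(x)}{8\beta}.\tag{11}$$

Write $g=g'\sigma$, where $g'$ is uniform and $\sigma$ is an independent uniform automorphism among those fixing all leaves outside $v$. Condition on $g'$ and the algorithm's coins, and relabel so that $g'$ is the identity. Let $y_1,\dots,y_J$ be the elements of $v$ that the algorithm scores, in order, on the input $\mathbf 1_{P\setminus v}$. The real run agrees with this run until some $y_j$ lies in $\sigma P$.

Each $\sigma^{-1}(y_j)$ is uniform in $v$. So $\sigma(x)$ is scored with probability at most $\min\{1,J\beta\}$. Also, $y_j$ is scored and lies in $\sigma A$ with probability at least $1/2-(j-1)\beta$. The expected number of scored elements of $\sigma A$ is thus at least
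$$\int_0^J\bigl(\tfrac12-z\beta\bigr)_+\,dz\ge\tfrac14\min\Bigl\{J,\frac1{2\beta}\Bigr\}\ge\frac{\min\{1,J\beta\}}{8\beta}.$$
Averaging proves (11). It follows that more than half of the elements $y\in v$ have $\pi(y)\ge\pi(x)/(8P_v)$. Otherwise, the remaining elements would form a set $A$ that violates (11).

**Summing over nodes.** Let $Q=\{x\in P:\pi(x)>\alpha\}$. For $i\ge0$, let $V_i$ be the set of nodes that meet $Q$ and have $2^i\le P_v<2^{i+1}$. Let $Y_i=\{y:\pi(y)>\alpha2^{-i-4}\}$. By the first part, $Y_i$ covers at least half of every node of $V_i$.

The maximal nodes of $V_i$ are disjoint. The members of $V_i$ inside a maximal node form a chain, because two disjoint ones would together hold at least $2^{i+1}$ answers. Sizes at least halve along a chain, so $\sum_{v\in V_i}|v|\le4|Y_i|$. Therefore
$$\frac1k\sum_{x\in Q}\tau(x)\le\sum_i\sum_{v\in V_i}\frac{|v|}{P_v}\le4\sum_y\ \sum_{i:\ 2^{-i}<16\pi(y)/\alpha}2^{-i}\le\frac{128}\alpha\sum_y\pi(y)\le\frac{128t}\alpha.\qquad∎$$

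**Theorem 4.8.** For every $\varepsilon\in(0,1/2)$ there is an integer $\Gamma=O(\varepsilon^{-1}\log(1/\varepsilon)\sqrt{\log2k})$ with the following property. For every scoring function on a complete binary index and every $t\ge1$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Prec}_{\Gamma t}\ge\mathrm{Opt}_P(t)-\varepsilon.$$
The algorithm is given neither $t$ nor $\varepsilon$.

*Proof.* Let $\pi$ belong to an optimal competitor, so that $\mathrm{Opt}_P(t)=\frac1k\sum_{x\in P}\pi(x)$. Let $e(x)$ be the probability that Algorithm 2 has not scored $x$ by time $\Gamma t$. Lemma 4.6 gives $e(x)\le\min\{1,C\ell\tau(x)/(\Gamma t)\}$.

Put $\eta=128C\ell/\Gamma$, and take $\Gamma$ large enough that $\eta\le1$. Using $\pi+e-1\le\pi e$ and then Lemma 4.7,
$$\begin{aligned}
\mathrm{Opt}_P(t)-\mathbb E\,\mathrm{Prec}_{\Gamma t}
&\le\frac1k\sum_{x\in P}\pi(x)e(x)
=\int_0^1\frac1k\sum_{x\in P:\ \pi(x)>\alpha}e(x)\,d\alpha\\
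&\le\int_0^1\min\{1,\eta/\alpha\}\,d\alpha=\eta\bigl(1+\ln(1/\eta)\bigr).
\end{aligned}$$
This is at most $\varepsilon$ for a suitable $\eta=\Theta(\varepsilon/\log(1/\varepsilon))$. ∎

*Remark.* Proposition 4.5(b) with all $K_h=k$ gives $\chi(x)\le2\tau(x)$. So Algorithm 1 also satisfies Theorem 4.8, with $d^4\log2d$ in place of $\sqrt{\log2k}$. It does so for all $k$ in a single run.

### 4.3 Optimality of the Slowdown

**Theorem 4.9.** There is a constant $c>0$ with the following property. Let $k\ge2^{18}$, and let $n\ge k^2$ be a power of two. For every algorithm there are a set $P$ of size $k$ and a time $t$ such that $\mathrm{Opt}_P(t)\ge31/32$, while the algorithm's expected precision on $\mathbf 1_P$ after $c\sqrt{\log k}\cdot t$ calls is below $15/16$.

We hide blocks of answers in a small fraction of many slots. The other answers serve as name tags. They tell an informed competitor where it is in the tree, but they are independent of the positions of the blocks.

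*Proof.* **Parameters.** Let $s$ be the largest power of two with $4^{2s^2+1}\le k$, so that $s=\Theta(\sqrt{\log k})$. Let $H=2s^2$, and let $u$ be the power of two with $k/8<u\le k/4$. Put $b=u/2^H\ge2^H$ and $A=n/u^2\ge16$.

**Frames and slots.** The root is the *frame* of level $H$. For a frame of level $i\ge1$, its right child is a *slot* of level $i$, and the two children of its left child are frames of level $i-1$. There are $2^{H-i}$ frames of level $i$, each of size $A4^ib^2$. The slots are disjoint from each other and from the level-0 frames.

**Tags.** Choose $2^H$ distinct integers $a_j\in[b,8b]$ with sum $k-u$. This is possible because such sums fill an integer interval containing $[2u,7u]$. In the $j$-th frame of level 0, fix a subtree with $16b$ leaves. Place $a_j$ answers in it, no two of them siblings.

**Blocks.** For each $i=1,\dots,s^2$, divide the slots of level $i$ into groups of $s$. In each group, choose uniformly and independently one subtree of size $\sigma_i=2^ib/s\ge2$ that lies within one of its slots. Fill this *block* with answers. A slot has $As^2\sigma_i/2$ possible positions for the block, so a group has
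$$\Lambda_i=As^3\sigma_i/2.$$
Each of these levels receives $2^{H-i}\sigma_i/s=u/s^2$ answers. The blocks hold $u$ answers in total, and $|P|=k$.

**An informed competitor is fast.** Fix any outcome $P$ and any automorphism. Scoring the sibling of an answer shows whether that answer belongs to a tag or a block.

The competitor starts at the root and draws uniformly from the current frame until it finds a tag answer. At level $i\ge1$, this answer identifies the child that is not the slot, and hence the two subframes. The competitor recurses on both. A frame of level $i$ contains at least $2^ib$ tag answers, so it takes at most $2A2^ib$ expected calls. Each of the $H+1$ levels thus costs at most $2Au$.

At level 0, the competitor scans the subtree of size $16b$ around the answer it found, at total cost $16u$. The count $a_j$ identifies the frame. This identifies all of its ancestors too, so the competitor now knows which slots contain blocks.

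It samples each such slot until it hits the block, and then scans the block. This costs at most $(As^2/2+1)u$ in expectation. In total, it finds all answers within
$$2Au(2s^2+1)+16u+(As^2/2+1)u\le8As^2u$$
expected calls. By Markov's inequality, $\mathrm{Opt}_P(t)\ge31/32$ for $t=256As^2u$.

**A fixed algorithm is slow.** Run the algorithm for $t'=As^3u/8$ calls on the random input $\mathbf 1_P$. Consider a group of level $i$, and condition on the coins and on all other blocks. Suppose that the algorithm touches $J\le\Lambda_i$ of the group's positions when the group's block is deleted.

In the real run, it hits the block with probability $J/\Lambda_i$. Its expected number of calls in the group is at least $\sum_{j=1}^J(1-(j-1)/\Lambda_i)\ge J/2$. So the expected number of answers it finds in this block is at most $2\sigma_i/\Lambda_i=4/(As^3)$ times its expected number of calls in the group.

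Summing over groups, it finds at most $4t'/(As^3)=u/2$ block answers in expectation. For some outcome $P$, it therefore misses at least $u/2>k/16$ answers in expectation. Since $t'/t=s/2048$, the theorem follows. ∎

## 5 Related Work

**Opaque queries.** The query model, the anytime objective and the use of histograms on index nodes come from Chang and Nargesian [6]. Their index is due to He et al. [13], following Anderson and Cafarella [3]. The benchmark in [6] knows which i.i.d. arm has which distribution, so its STK bound is not directly comparable with ours. We analyze the finite dataset and tree that this bandit abstracts. Other work gives selection guarantees from query-specific proxy scores [17], reduces model calls for semantic filters [15], or ranks with listwise prompts [20].

**Instance optimality.** Fagin, Lotem and Naor [8] introduced instance optimality for top-$k$ aggregation over sorted lists. Definition 2.3 adapts the idea of a competitor that knows the input up to symmetry, used by Afshani, Barbay and Chan [1] and by Grossman, Komargodski and Naor [12]. Ben-Eliezer, Grossman and Naor [5] study the advantage of such a competitor in detecting collisions and subgraphs. We know of no earlier characterization of this kind for searching an index.

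**Hierarchical black-box optimization.** SOO [19], SequOOL [4] and VROOM [9] search a tree of cells for a maximum. Their guarantees assume that all points in each cell containing the optimum are nearly optimal. The decoy number needs no such assumption. It accounts for cells with only a few good points, and it applies to every element. Algorithm 1 borrows the allocation of effort by reciprocal rank from [4, 9], the weighting by reciprocal group size from Kleinberg [18], and its estimator from Horvitz and Thompson [14]. Repeatedly moving effort toward successful samples also resembles the method of Aldous and Vazirani [2].

**Active search.** Sampling near known positives goes back to adaptive cluster sampling [21]. Garnett et al. [10] study a Bayesian version. Jiang and Rostamizadeh [16] bound the cost of finding all positives under density and support assumptions. Dasgupta and Hsu [7] use a cluster tree for active learning, and Grill, Valko and Munos [11] measure the difficulty of optimization directly through a given hierarchy. Our bounds apply to each fixed dataset, with no prior or smoothness condition.

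## 6 Discussion

### 6.1 Stronger benchmarks

No algorithm can compete with one that knows *all scores* up to automorphism. Assign the scores $1,\dots,n$ to a complete binary tree in random order, and let $k=1$. Every fixed algorithm needs $(n+1)/2$ calls on average. For the informed competitor, each score names a leaf and so reveals its lowest common ancestor with the maximum. It finds the maximum in at most $d+1$ calls. Definitions 2.1 and 2.3 are two ways to exclude this use of scores as names.

### 6.2 Unbalanced indexes

The results of §4.1 hold for any tree. To run Algorithm 2 on an unbalanced index, list its elements in leaf order, pad to a power of two with lowest-ranked dummies, and build a complete binary tree over the list. Theorem 4.8 then refers to this new tree.

Clusters of the original index remain useful. Suppose $Q\subseteq P$ lies within $L$ original nodes of total size $V$. These nodes are intervals, so at most $\min\{k,V/2^h\}+\min\{2L,2n/2^h\}$ new nodes of height $h$ meet $Q$. By (3),
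$$\sum_{x\in Q}\sqrt{\tau(x)}\le\sqrt k\sum_{v:\ v\cap Q\ne\emptyset}\sqrt{|v|}=O\bigl(k\sqrt V+\sqrt{kLn}\bigr).$$
Hence all but $\varepsilon k$ elements of $Q$ have $\tau(x)=O((V+Ln/k)/\varepsilon^2)$.

### 6.3 Limitations

We count only calls to the scoring function, and we have not tuned constants or run experiments. We do not claim that the logarithmic exponents in Corollary 4.4, or the dependence on $\varepsilon$ in Theorem 4.8, are optimal. The lower bound in Theorem 4.9 is proved for $n\ge k^2$.

## 7 Conclusion

The rank histograms on the path to an element determine, up to polylogarithmic factors, the best time in which it can be guaranteed to be found. One parameter-free algorithm attains this time on every index (§4.1). For Precision@K on a complete binary index, the worst-case price of not knowing the shape of the answer is a factor $\Theta(\sqrt{\log k})$ in time (§4.2–4.3).
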